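# A Short Proof of the Tight Rounding Bound for Two Controls with a Limited Number of Switches

Claude

*Autonomous unpublished manuscript*

**Abstract** The combinatorial integral approximation (CIA) problem asks for a binary control whose integral stays close to that of a given relaxed control. For two controls, $N$ intervals of equal length $\bar\Delta$ and at most $\sigma\ge1$ switches, Sager and Zeile proved the tight error bound $\frac{N+\sigma+1}{2\sigma+3}\bar\Delta$. We give a short, self-contained proof. It rounds the integral of the relaxed control on a fixed coarse grid and then moves at most one activation block. We also recover their lower bound and their upper bound for arbitrary grids. In the equidistant case, the argument shows that the worst-case error is exactly $\frac12\lceil\frac{2N}{2\sigma+3}\rceil\bar\Delta$ for all $N,\sigma\ge1$.

**Keywords** Mixed-integer optimal control · combinatorial integral approximation · total variation · sum-up rounding

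**Mathematics Subject Classification** 49M20 · 49M27 · 90C11

## 1 Introduction

A common way to treat a mixed-integer optimal control problem is to solve its relaxation and round the result. Under regularity assumptions, the resulting state error is controlled by the integrated difference between the relaxed and the rounded control [5]. The CIA problem [6] minimizes this difference. If switching is unrestricted, Sum-Up Rounding (SUR) [4, 5] keeps it of the order of the grid length. If only $\sigma$ switches are allowed, refining the grid no longer removes the error, and one wants to know how large it can be.

Sager and Zeile [7] answered this question for two controls, and theirs is the only earlier proof we know of. Their upper bound rests on a greedy scheme, Maximum Dwell Rounding. Its proof selects the initial control by a three-way case distinction on an auxiliary grid and then estimates the lengths of the first, intermediate and last activation blocks. Their lower bound follows the scheme through a particular instance by induction. It then invokes an optimality theorem for the scheme, which is derived from release times and deadlines of activations.

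We replace the greedy scheme by SUR on a coarse grid. Rounding over long blocks is familiar from problems with minimum dwell times, see Zeile, Robuschi and Sager [8] and Chen and Lazar [2]. Dwell times are also used to limit the number of switches in [7, Corollary 6]. For non-equidistant grids we use a version of SUR that copies the given control wherever it is already binary and constant. This idea appears in Bestehorn et al. [1, Algorithm 2] and is related to the scheme of Manns, Kirches and Lenders [3].

Our lower bound instance is a variant of the one in [7, Theorem 4], whose proof also observes that the deviations lie in a translate of the integers. Counting one switch per section of an instance appears in continuous time in [7, Proposition 4].

### 1.1 Contribution

For two controls, an equidistant grid and $\sigma\ge1$, we reprove the main result of [7],

$$\theta\le\frac{N+\sigma+1}{2\sigma+3}\,\bar\Delta ,$$

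and its tightness [7, Corollary 4]. We also prove in full the two theorems behind it: the upper bound for arbitrary grids [7, Theorem 3] and the lower bound [7, Theorem 4].

The new observation is that rounding on a coarse grid with a short first interval already achieves the required error, with at most one switch too many. That switch disappears when a single block is moved to the start of the horizon. The lower bound follows from a direct count, so no optimality theory is needed. Our bounds coincide on equidistant grids, which shows in addition that the lower bound of [7, Theorem 4] is the exact worst case. The proofs use no external results.

### 1.2 Outline

Section 2 states the problem. Section 3 contains the rounding construction, and Section 4 derives the bounds. We conclude in Section 5.

### 1.3 Notations

We write $[n]:=\{1,\dots,n\}$, and $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ for floor and ceiling. The time horizon is $[0,T]$. Throughout, $N\ge1$ and $\sigma\ge1$ are integers; the latter is called $\sigma_{\max}$ in [7].

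## 2 Combinatorial Integral Approximation with Two Controls

Consider a grid $0=t_0<\dots<t_N=T$ with $\Delta_j:=t_j-t_{j-1}$ and $\bar\Delta:=\max_j\Delta_j$. The two controls sum to one, so they switch simultaneously and their accumulated deviations differ only in sign. It is therefore enough to record the first control.

**Definition 1 (Problem (CIA))** For $\mathbf a\in[0,1]^N$ and $\mathbf w\in\{0,1\}^N$, let

$$\theta(\mathbf a,\mathbf w):=\max_{j\in[N]}\Big|\sum_{l\in[j]}(a_l-w_l)\Delta_l\Big| .$$

The optimal value of (CIA) is

$$\theta^*(\mathbf a):=\min\Big\{\theta(\mathbf a,\mathbf w)\ \Big|\ \mathbf w\in\{0,1\}^N,\ \sum_{j\in[N-1]}|w_{j+1}-w_j|\le\sigma\Big\}.$$

It is convenient to work with functions of time.

**Definition 2 (Relaxed and binary controls)** A *relaxed control* $\alpha$ is a measurable function with values in $[0,1]$. A *binary control* $\omega$ is a right-continuous step function with values in $\{0,1\}$. Its *switches* are its jumps in the interior of its domain. We set

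$$A(t):=\int_0^t\alpha(\tau)\,d\tau,\qquad W(t):=\int_0^t\omega(\tau)\,d\tau .$$

We identify $\mathbf a$ and $\mathbf w$ with the controls that equal $a_j$ and $w_j$ on $[t_{j-1},t_j)$, and extend the former by zero from $T$ on. Then $\theta(\mathbf a,\mathbf w)=\max_j|A(t_j)-W(t_j)|$. Since $0\le\alpha\le1$,

$$A-W\ \text{ is monotone on every interval on which }\omega\text{ is constant.}\tag{2.1}$$

On such an interval, a bound on $|A-W|$ only has to be checked at the endpoints.

## 3 Rounding on a Shifted Coarse Grid

**Proposition 1 (Coarse rounding)** *Let $\alpha$ be a relaxed control on $[0,\infty)$, let $L>0$ and $0\le s\le L/2$, and put $s_k:=s+kL$. There is a binary control $\omega$ on $[0,s_{\sigma+1})$ with at most $\sigma$ switches, all in $\{L,s_0,\dots,s_\sigma\}$, such that*

$$|A(t)-W(t)|\le L/2\qquad\text{for all }t\in[0,s_{\sigma+1}].\tag{3.1}$$

*Proof* The claim is invariant under replacing $(\alpha,\omega)$ by $(1-\alpha,1-\omega)$, so we may assume $A(L)\ge L/2$.

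*Rounding.* Let $y_k$ be the multiple of $L$ nearest to $A(s_k)$, with ties rounded down. From $0\le A(s_0)\le L/2$ we get $y_0=0$. From $0\le A(s_{k+1})-A(s_k)\le L$ we get $y_{k+1}-y_k\in\{0,L\}$. Hence

$$\omega:=0\ \text{ on }[0,s_0),\qquad \omega:=\frac{y_{k+1}-y_k}{L}\ \text{ on }[s_k,s_{k+1}),\quad k=0,\dots,\sigma,$$

is a binary control with $W(s_k)=y_k$. Inequality (3.1) holds at $0$ and at each $s_k$, and thus everywhere by (2.1). The only possible switches are the $\sigma+1$ points $s_0,\dots,s_\sigma$. We are done unless all of them are switches.

*Moving one block.* In that case, since $\sigma\ge1$, the control begins with the values $0,1,0$ on $[0,s_0)$, $[s_0,s_1)$, $[s_1,s_2)$. Move this block of ones to the start, that is, redefine

$$\omega:=1\ \text{ on }[0,L),\qquad \omega:=0\ \text{ on }[L,s_2).$$

The two switches $s_0,s_1$ are replaced by the single switch $L$, so $\sigma$ switches remain. The function $W$ is unchanged from $s_1$ on, and

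$$0\le W(L)-A(L)=L-A(L)\le L/2 .$$

Thus (3.1) holds at $0$, $L$ and $s_1$, and by (2.1) on all of $[0,s_1]$. $\square$

## 4 Tight Bounds on (CIA) with Two Controls

The upper bounds follow from two choices of the parameters in Proposition 1.

**Theorem 1 (Upper bounds)** *Let $\sigma\ge1$ and $\mathbf a\in[0,1]^N$.*

1. *On an equidistant grid,* $\displaystyle\ \theta^*(\mathbf a)\le\frac12\Big\lceil\frac{2N}{2\sigma+3}\Big\rceil\bar\Delta$.
2. *On any grid,* $\displaystyle\ \theta^*(\mathbf a)\le\frac{T}{2\sigma+3}+\frac{\bar\Delta}{2}\le\Big(\frac{N}{2\sigma+3}+\frac12\Big)\bar\Delta$.

*Proof* 1. Rescale time so that $\bar\Delta=1$, and take $L:=\lceil 2N/(2\sigma+3)\rceil$ and $s:=\lfloor L/2\rfloor$. We have $N\le L/2+(\sigma+1)L$, and hence $N\le s_{\sigma+1}$ because $N$ and $L$ are integers. The control from Proposition 1 switches only at integers. Its restriction to $[0,N)$ is therefore feasible for (CIA), with error at most $L/2$.

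2\. Take $L:=2T/(2\sigma+3)$ and $s:=L/2$, so that $s_{\sigma+1}=T$. Call the control from Proposition 1 $v$ and its integral $V$. We choose $w_1,\dots,w_N$ in turn so that

$$w_j\text{ is a value of }v\text{ on }[t_{j-1},t_j)\qquad\text{and}\qquad|V(t_j)-W(t_j)|\le\bar\Delta/2 .\tag{4.1}$$

Initially $V(0)=W(0)=0$. If $v$ is constant on $[t_{j-1},t_j)$, we copy its value, which leaves $V-W$ unchanged. Otherwise both values are available, and

$$\gamma:=V(t_j)-W(t_{j-1})\in[-\bar\Delta/2,\ \bar\Delta/2+\Delta_j].$$

We take $w_j=0$ if $\gamma\le\bar\Delta/2$ and $w_j=1$ otherwise. As $\Delta_j\le\bar\Delta$, the new deviation $\gamma-w_j\Delta_j$ lies in $[-\bar\Delta/2,\bar\Delta/2]$.

By (4.1), $\mathbf w$ consists of values of $v$ at increasing times, so it has at most $\sigma$ switches. The triangle inequality gives $\theta(\mathbf a,\mathbf w)\le L/2+\bar\Delta/2$. The last inequality of the claim follows from $T\le N\bar\Delta$. $\square$

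Next, we show that the first bound is always attained.

**Theorem 2 (Lower bound)** *For $\sigma\ge1$ and any equidistant grid, there is an $\mathbf a\in[0,1]^N$ with*

$$\theta^*(\mathbf a)\ge\frac12\Big\lceil\frac{2N}{2\sigma+3}\Big\rceil\bar\Delta .$$

*Proof* Again let $\bar\Delta=1$ and $L:=\lceil 2N/(2\sigma+3)\rceil$. Then $2N\ge(2\sigma+3)(L-1)+1$, which rearranges to

$$p_0:=N-(\sigma+1)(L-1)\ge L/2 .$$

Put $p_k:=p_0+k(L-1)$ for $k\in[\sigma+1]$, so that $p_{\sigma+1}=N$. Let $\alpha:=L/(2p_0)$ on $[0,p_0)$. On the following $\sigma+1$ sections $[p_{k-1},p_k)$, let $\alpha$ take the values $0,1,0,\dots$ alternately. This defines $\mathbf a\in[0,1]^N$.

Suppose that $\mathbf w\in\{0,1\}^N$ satisfies $\theta(\mathbf a,\mathbf w)<L/2$. The deviations $e_k:=A(p_k)-W(p_k)$ lie in $L/2+\mathbb Z$. This set contains both $L/2$ and $-L/2$, so

$$|e_k|\le L/2-1,\qquad k=0,\dots,\sigma+1 .$$

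In particular $L\ge2$, and no section is empty.

Since $W(p_0)=L/2-e_0\ge1$, we have $\omega=1$ somewhere on $[0,p_0)$. On each later section we have $\omega=\alpha$ somewhere, since otherwise $|e_k-e_{k-1}|=L-1$, whereas $|e_k|+|e_{k-1}|\le L-2$. Thus $\omega$ takes the values $1,0,1,\dots$ at $\sigma+2$ increasing times. It has at least $\sigma+1$ switches and is infeasible for (CIA). $\square$

The right-hand side in Theorem 2 is written $\lceil N/(3+2\sigma_{\max})\rceil^{0.5}\bar\Delta$ in [7, Theorem 4]. Together, the two theorems give the main result.

**Corollary 1 (Exact worst case and the Sager–Zeile bound)** *For two controls, an equidistant grid and all $N,\sigma\ge1$,*

$$\max_{\mathbf a\in[0,1]^N}\theta^*(\mathbf a)=\frac12\Big\lceil\frac{2N}{2\sigma+3}\Big\rceil\bar\Delta\ \le\ \frac{N+\sigma+1}{2\sigma+3}\,\bar\Delta .\tag{4.2}$$

*The last inequality is an equality if and only if $N\equiv\sigma+2\pmod{2\sigma+3}$.*

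*Proof* Theorems 1 and 2 give the value of the maximum. The inequality follows from

$$\Big\lceil\frac{2N}{2\sigma+3}\Big\rceil=\Big\lfloor\frac{2(N+\sigma+1)}{2\sigma+3}\Big\rfloor .$$

Equality holds exactly when the odd number $2\sigma+3$ divides $N+\sigma+1$. $\square$

The bound (4.2) is also the equidistant case of [7, Theorem 3]. The non-equidistant case of that theorem is part 2 of Theorem 1.

*Example 1* Let $N=7$, $\sigma=1$ and $\bar\Delta=1$, so that $L=3$ and $(s_0,s_1,s_2)=(1,4,7)$. For $\mathbf a=(1,1,0,0,0,1,1)$, the values $A(s_k)=1,2,4$ are rounded to $0,3,3$. This gives $(0,1,1,1,0,0,0)$, and moving the block gives the feasible control $(1,1,1,0,0,0,0)$. The worst case on this grid is $3/2$, attained by $\mathbf a=(\frac12,\frac12,\frac12,0,0,1,1)$, while the right-hand side of (4.2) is $9/5$.

*Remark 1* The assumption $\sigma\ge1$, which is also made in [7], is what allows the block to be moved. It cannot be dropped. For $\sigma=0$, $N=3$ and $\mathbf a=(\frac12,\frac12,\frac12)$, the optimal value is $\frac32\bar\Delta$, whereas (4.2) would give $\bar\Delta$.

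## 5 Conclusions

For two controls on an equidistant grid, the Sager–Zeile bound follows from one rounding step and at most one block move. A direct count of switches gives the matching lower bound, and one further rounding pass handles arbitrary grids. On equidistant grids the construction is optimal in the worst case, but it need not solve a given instance of (CIA) optimally. That separate task is addressed by the adaptive algorithm of [7]. We make no claim about more than two controls.

## References

1. Bestehorn, F., Hansknecht, C., Kirches, C., Manns, P.: Non-uniform grid refinement for the combinatorial integral approximation. arXiv:2305.12846 (2023)
2. Chen, Y., Lazar, M.: An efficient MPC algorithm for switched systems with minimum dwell time constraints. arXiv:2002.09658 (2020)
3. Manns, P., Kirches, C., Lenders, F.: Approximation properties of sum-up rounding in the presence of vanishing constraints. *Mathematics of Computation* **90**, 1263–1296 (2021)
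4. Sager, S.: Numerical methods for mixed-integer optimal control problems. Der andere Verlag, Tönning (2005)
5. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. *Mathematical Programming* **133**, 1–23 (2012)
6. Sager, S., Jung, M., Kirches, C.: Combinatorial integral approximation. *Mathematical Methods of Operations Research* **73**, 363–380 (2011)
7. Sager, S., Zeile, C.: On mixed-integer optimal control with constrained total variation of the integer control. *Computational Optimization and Applications* **78**, 575–623 (2021). Statement numbers refer to the preprint version.
8. Zeile, C., Robuschi, N., Sager, S.: Mixed-integer optimal control under minimum dwell time constraints. *Mathematical Programming* **188**, 653–694 (2021)
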